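# Incremental sparsifiers without logarithms for planar and minor-free graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koutis, Miller and Peng showed that a weighted graph with $n$ vertices and $m$ edges has an incremental sparsifier with $n-1+m/k$ edges and condition number $\tilde O(k\log^2 n)$. We ask which graphs need no logarithmic factor at all. We prove that every connected weighted planar graph has, for every $k\ge 1$, a subgraph with at most $n-1+m/k$ edges and condition number at most
$$k.$$
The subgraph keeps the original weights, and the leading constant $1$ is best possible. On an orientable surface of genus $g$, it suffices to allow $2g$ more edges. For graphs with no $K_h$ minor we obtain $n-1+m/k$ edges and condition number $O(h^2k)$. As a result, and by a lower bound for expanders, a minor-closed family admits condition number $O(k)$ exactly when it excludes some graph. For polynomially bounded weights the subgraphs can be found in polynomial time, at the cost of a factor $1+\epsilon$ on surfaces and a constant factor in the minor-free case.

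## 1 Introduction

Combinatorial solvers for symmetric diagonally dominant (SDD) systems replace a graph by a spanning tree and a few more edges. Fewer extra edges give a smaller system after elimination, and a smaller condition number gives fewer iterations. The trade-off between the two governs the solver.

Koutis, Miller and Peng [KMP10] obtained condition number $\tilde O(k\log^2 n)$ with $m/k$ extra edges, and called the result an *incremental sparsifier*. They attributed one logarithm to sampling and the other to the stretch of the tree. In their closing comments they suggested that, on some graphs, the low-stretch tree and its lower bound might be avoided.

A single cycle shows that the condition number must grow linearly with $k$. It is therefore natural to ask:

> Which families of graphs have incremental sparsifiers with condition number $O(k)$, for all weights and all $k$?

We answer this question for minor-closed families. To our knowledge, the best previous bound even for planar graphs was $O(k\log k)$. We show that for planar graphs the answer is $k$ itself. Our results concern the quality of the sparsifier, and we do not claim a faster solver.

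Section 2 fixes notation, Section 3 reviews earlier work, and Section 4 states the results. Section 5 develops our main tool, a nonconvex flow problem. Sections 6 and 7 apply it to planar and minor-free graphs, and Section 8 gives lower bounds. The Appendix contains the algorithms.

## 2 Preliminaries

Unless stated otherwise, $G=(V,E,w)$ is connected, has positive weights, and may have parallel edges but no loops. We put $n=|V|$ and $m=|E|$. The *length* of an edge is $\ell_e=1/w_e$, and $d$ denotes the shortest-path metric.

Orient the edges arbitrarily. For $x\in\mathbb R^V$, let $\Delta_e x$ be the value at the tail of $e$ minus the value at its head. For $F\subseteq E$, the Laplacian $L_F$ is defined by
$$x^TL_Fx=\sum_{e\in F}w_e(\Delta_ex)^2 .$$
We write $A\preceq B$ if $B-A$ is positive semidefinite. A graph $H$ has *condition number at most $\kappa$* if $L_H\preceq L_G\preceq\kappa L_H$. A *subgraph* is spanning and keeps the weights of $G$, so the first inequality is automatic for it. A *reweighted subgraph* may change the weights.

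For a flow $y\in\mathbb R^E$, let $\operatorname{div}y(v)$ be the outflow minus the inflow at $v$. A *circulation* is a flow $z$ with $\operatorname{div}z=0$. It satisfies $\sum_e z_e\Delta_ex=0$ for all $x$. In a connected graph, every vertex function with sum zero is the divergence of some flow.

A connected graph of orientable genus $g$ has a cellular embedding with $f=2-2g-n+m$ faces. Its dual $G^*$ is a connected multigraph, possibly with loops, on the same edge set. Orient each dual edge from the left face to the right face. The differences of $x$ sum to zero around every face, so $(\Delta_ex)_{e\in E}$ is a circulation in $G^*$.

## 3 Prior work on incremental sparsifiers and related problems

Spielman and Teng [ST14] based their solver on *ultrasparsifiers*, which have $n-1+n/k$ edges and condition number $k\log^{O(1)}n$. For sparse graphs these are the same objects as incremental sparsifiers, up to a constant factor in $k$.

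Kolla, Makarychev, Saberi and Teng [KMST10] avoided the sampling logarithm by using the barrier method of [BSS12]. Their condition number is proportional to $k$ times the average stretch of a spanning tree. With Hajiaghayi's $O(\log n)$ bound on stretch [Haj26], this gives $O(k\log n)$. No better tree can remove that factor, because every spanning tree of the square grid has average stretch $\Omega(\log n)$ [AKPW95]. Jambulapati and Sidford [JS21] went beyond trees and obtained $O(k^2)$ and $k^{1+o(1)}\log^{o(1)}n$.

For planar graphs, Koutis and Miller [KM07] treated small pieces separately. This gives the bound $O(k\log k)$ recorded in [KMP10], which is the closest earlier result to ours.

When no extra edges are allowed, the problem meets the conjecture of Goreinov, Tyrtyshnikov and Zamarashkin on well-conditioned submatrices [GTZ97]. Nesterenko [Nes25] proved that weighted 2-connected series-parallel graphs have a spanning tree with condition number at most $m$, and that suitable weights make this sharp.

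Several of our ingredients have precedents.

- It is classical that concave costs lead to flows supported on forests [Zan68].
- Assigning to a planar cycle a value proportional to the area it encloses appears in [TV12].
- The roots in Section 7.2 form a density net, as in [CDG06].
- The goal of Section 7.2, short paths through a graph of clusters, resembles that of shortcut partitions [CCL+24].
- Section 7.3 adapts the patching step of [KMST10].

## 4 Our contribution

A subgraph $H$ has condition number at most $k$ when every vector $(\Delta_ex)$ places a $1/k$ fraction of its energy on $H$. In a planar graph these vectors are the circulations of the dual. We look for an optimization problem over dual flows whose second-order optimality condition is exactly this statement.

We give each edge a periodic cost that is convex on a $1/k$ fraction of the period and concave on the rest. At a minimum, the edges in the convex part must compensate for all the concavity, and these edges form $H$. A suitable choice of demands then limits their number. No low-stretch tree and no sampling are involved.

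**Theorem 4.1.** *Let $G$ be a connected weighted graph of orientable genus $g$, and let $k\ge1$ be real. Then $G$ has a subgraph $H$ with at most $n-1+2g+m/k$ edges such that*
$$L_H\preceq L_G\preceq k\,L_H .$$

General minor-free graphs have no dual. There we cut the graph into clusters with $O(k)$ edges each and use the same flow problem inside the clusters. We pay for stretch only on edges between clusters, and only at one distance scale per edge.

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. For every real $k\ge1$, every connected weighted graph $G$ with no $K_h$ minor has a subgraph $H$ with at most $n-1+m/k$ edges such that*
$$L_H\preceq L_G\preceq Ch^2k\,L_H .$$

### 4.1 Implications for ultrasparsification

A simple planar graph has $m\le 3n$. It therefore has an ultrasparsifier with at most $n-1+n/k$ edges and condition number at most $3k$. Simple $K_h$-minor-free graphs have $m=O_h(n)$, so they have ultrasparsifiers with condition number $O_h(k)$.

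Section 8 shows that the leading constant in Theorem 4.1 is optimal, and that no linear bound holds for all graphs. A minor-closed family that omits some graph also omits some $K_h$, which gives the following classification.

**Corollary 4.3.** *For a minor-closed family $\mathcal F$ of simple graphs, the following are equivalent.*

1. *There is a constant $C_{\mathcal F}$ such that, for all $k\ge 1$, every positive weighting of every connected graph in $\mathcal F$ has a reweighted subgraph with at most $n-1+m/k$ edges and condition number at most $C_{\mathcal F}k$.*
2. *$\mathcal F$ omits some graph.*

## 5 Flows modulo one

Let $Q$ be a connected multigraph with edge set $E$ and $m=|E|$. Loops are allowed, and each counts twice in the degree. Fix numbers $r_e>0$ and $\theta\in(0,1)$.

Let $\varphi$ be the function of period $1$ with $\varphi(0)=0$ and
$$
\varphi'(t)=\begin{cases} t/\theta, & |t|\le\theta/2,\\[2pt] (1/2-t)/(1-\theta), & \theta/2\le t\le 1-\theta/2 .\end{cases}
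$$
It is even and continuously differentiable, with $|\varphi'|\le1/2$ and $0\le\varphi\le1/8$. Define the cost of a flow by
$$\Psi(y)=\sum_{e\in E}r_e\,\varphi(y_e).$$
An edge is *idle* for $y$ if $y_e$ is within $\theta/2$ of an integer, and *active* otherwise. For a flow $z$, put
$$\mathcal E(z)=\sum_{e\in E}r_ez_e^2,\qquad \mathcal I(z)=\sum_{e\text{ idle}}r_ez_e^2 .$$

**Lemma 5.1 (Stability).** *Among the flows with a prescribed divergence, $\Psi$ attains a minimum. If $y$ is a minimizer, then every circulation $z$ satisfies*
$$\sum_e r_e\varphi'(y_e)z_e=0 \tag{1}$$
*and*
$$\mathcal I(z)\ge\theta\,\mathcal E(z). \tag{2}$$

**Proof.** The fundamental cycles of a spanning tree form an integer basis of the space of circulations. Adding an integer circulation does not change $\Psi$. We may therefore minimize over a compact parallelepiped, and the minimum exists. Equation (1) is the first-order condition.

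For all $t$ and $u$, the second difference $\varphi(t+u)+\varphi(t-u)-2\varphi(t)$ is at most $u^2/\theta$. It equals $-u^2/(1-\theta)$ if every point between $t-u$ and $t+u$ is at distance at least $\theta/2$ from the integers. Hence, for sufficiently small $z$,
$$
\Psi(y+z)+\Psi(y-z)-2\Psi(y)\le\frac{\mathcal I(z)}{\theta}-\frac{\mathcal E(z)-\mathcal I(z)}{1-\theta}=\frac{\mathcal I(z)-\theta\,\mathcal E(z)}{\theta(1-\theta)} . \tag{3}
$$
The left side is nonnegative at a minimizer. This proves (2) for small $z$, and by homogeneity for all $z$. ∎

The next lemma holds for any flow with the stated divergence, whether or not it is a minimizer.

**Lemma 5.2 (Few components).** *Let $j>\theta m$ be an integer, and put $\eta=(j-\theta m)/|V(Q)|$. Suppose that*
$$\operatorname{div}y(v)\equiv\tfrac{\theta}{2}\deg(v)+\eta\pmod 1\qquad\text{for every }v .$$
*Then the spanning subgraph of active edges has at most $j$ components.*

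**Proof.** For an idle edge, write $y_e\equiv\epsilon_e \pmod 1$ with $|\epsilon_e|\le\theta/2$. We distribute mass to the vertices as follows.

- Every vertex receives $\eta$.
- An active edge gives $\theta/2$ to each end.
- An idle edge gives $\theta/2-\epsilon_e$ to its tail and $\theta/2+\epsilon_e$ to its head.

Every vertex has positive mass, and the total mass is $j$.

By the hypothesis, the mass of $v$ is congruent modulo $1$ to the net outflow from $v$ along active edges. These outflows sum to zero over any component of the active subgraph. So each component has positive integer mass, and there are at most $j$ components. ∎

## 6 Incremental sparsifier for planar graphs

We apply Section 5 to the dual graph.

> **SurfaceSparsify**
>
> *Input:* a cellularly embedded graph $G$ and a real $k>1$.
> *Output:* a subgraph $H$.
>
> 1. Set $Q:=G^*$, $r_e:=w_e$, $\theta:=1/k$ and $j:=\lfloor m/k\rfloor+1$.
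> 2. Give each vertex $v$ of $Q$ the demand $\frac\theta2\deg(v)+\eta$, with $\eta$ as in Lemma 5.2.
> 3. Subtract $j$ from one demand, so that the demands sum to zero.
> 4. Let $y$ minimize $\Psi$ among the flows whose divergence equals the demands.
> 5. Return the edges of $G$ that are idle for $y$.

**Proof of Theorem 4.1.** For $k=1$, take $H=G$. Otherwise let $H$ be the output of the procedure.

We first bound the condition number. For any $x\in\mathbb R^V$, the vector $z_e=\Delta_ex$ is a circulation in $G^*$. It has $\mathcal E(z)=x^TL_Gx$ and $\mathcal I(z)=x^TL_Hx$. Thus (2) says that $L_G\preceq kL_H$.

We next count the edges. By Lemma 5.2, the active edges form at most $j$ components on the $f$ vertices of $G^*$. Hence at least $f-j$ edges are active. By Euler's formula,
$$|E(H)|\le m-f+j=n-2+2g+j\le n-1+2g+m/k. \qquad ∎$$

## 7 Incremental sparsifier for minor-free graphs

We use the excluded minor only through the following property.

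**Definition 7.1.** Let $\beta\ge1$. A graph $G$ is *$\beta$-decomposable* if, for every $U\subseteq V$ and every $\delta>0$, there is a random partition of $U$ into clusters such that:

1. each cluster induces a connected graph of diameter at most $\delta$, measured inside the cluster;
2. each edge $e$ of $G[U]$ joins different clusters with probability at most $\beta\ell_e/\delta$.

Such partitions go back to Klein, Plotkin and Rao [KPR93]. The version with internal diameters was proved with $\beta=O(h^2)$ by Abraham et al. [AGG+19], and improved by Filtser.

**Theorem 7.2** ([Fil19])**.** *Every weighted graph with no $K_h$ minor is $O(h)$-decomposable, and the partitions can be sampled in polynomial time.*

We will show that every $\beta$-decomposable graph has a subgraph with at most $n-1+m/k$ edges and condition number $O(\beta^2k)$. Together with Theorem 7.2, this gives Theorem 4.2.

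### 7.1 A tree for one cluster

Inside a cluster we need a tree that is both well conditioned and shallow. Inequality (2) gives the first property, and equation (1) gives the second.

**Lemma 7.3.** *Let $X$ be a connected weighted graph with $m\ge1$ edges, and let $o$ be a vertex of $X$. Then $X$ has a spanning tree $T$ such that*
$$L_X\preceq12m\,L_T\qquad\text{and}\qquad d_T(v,o)\le2\,d_X(v,o)\ \text{ for all }v.$$

**Proof.** Apply Lemma 5.1 with $Q=X$, $r_e=\ell_e$ and $\theta=1/(12m)$. Prescribe $\operatorname{div}y(v)=\theta\deg(v)$ for $v\ne o$, and let $o$ absorb the total. Let $T$ be the set of active edges of a minimizer $y$.

Consider a nonempty vertex set $S$ with $o\notin S$, and let $\nu\in[1,2m]$ be the sum of its degrees. The net outflow from $S$ is $\theta\nu$. At most $\nu$ idle edges leave $S$, and each carries a flow within $\theta/2$ of an integer. So the net outflow along active edges is congruent modulo $1$ to a number in
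$$[\theta\nu/2,\;3\theta\nu/2]\subseteq(0,1/4]. \tag{4}$$
In particular some active edge leaves $S$, so $T$ is connected and spanning. A cycle of active edges would violate (2). Thus $T$ is a spanning tree.

*Depth.* Apply (4) to the subtree below a tree edge. The flow toward $o$ on that edge is congruent to some $t\in(0,1/4]$, and $t>\theta/2$ because the edge is active. Hence $\varphi'(t)\ge1/4$.

Let $z$ send one unit from $v$ to $o$ along $T$, and back to $v$ along a shortest path. Since $|\varphi'|\le1/2$, equation (1) gives
$$0\ge\tfrac14d_T(v,o)-\tfrac12d_X(v,o).$$

*Condition number.* Given $x$, put $z_e=w_e\Delta_ex$ on the edges outside $T$, and extend $z$ along $T$ to a circulation. Let
$$P=\sum_{e\notin T}w_e(\Delta_ex)^2=\mathcal I(z).$$
By (2), $\sum_{e\in T}\ell_ez_e^2\le(1/\theta-1)P$. Since $z$ is a circulation, Cauchy–Schwarz gives
$$P=-\sum_{e\in T}z_e\Delta_ex\le\big((1/\theta-1)P\big)^{1/2}\big(x^TL_Tx\big)^{1/2}.$$
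Thus $P\le(1/\theta-1)\,x^TL_Tx$. Adding $x^TL_Tx$ to both sides proves $L_X\preceq L_T/\theta$. ∎

### 7.2 Connecting the clusters

There may be far more than $m/k$ clusters. We therefore link them into a forest with few components, in which the endpoints of edges between clusters are close to the roots on average.

**Lemma 7.4.** *Let $G$ be $\beta$-decomposable, and let $1\le s<m$ be an integer. There are a rooted spanning forest $F$ and an edge set $E_c$ with the following properties. Here $D(v)$ is the distance in $F$ from $v$ to its root.*

1. *$F$ has at most $m/s$ components.*
2. *$L_{E\setminus E_c}\preceq12s\,L_F$.*
3. *$\sum_{e=uv\in E_c}w_e\big(D(u)+D(v)\big)\le10^4\beta^2m$.*

**Proof.** *Roots.* Let $\rho(v)>0$ be the least radius at which the closed ball around $v$ contains both ends of more than $s$ edges. Then $|\rho(u)-\rho(v)|\le d(u,v)$.

Scan the vertices in order of increasing $\rho$. Put $v$ into a set $R$ if its ball of radius $\rho(v)$ is disjoint from the balls already chosen. The chosen balls span disjoint sets of more than $s$ edges, so $|R|\le m/s$. Every $v$ has some $r\in R$ with $\rho(r)\le\rho(v)$ and $d(r,v)\le2\rho(v)$.

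Define
$$\pi(v)=\min_{r\in R}\big(\rho(r)+d(r,v)\big).$$
Then $\pi$ is $1$-Lipschitz, and $\rho(v)\le\pi(v)\le3\rho(v)$. Fix a shortest path $P(v)$ from $v$ to a minimizing $r$. Its length is less than $\pi(v)$, and $\pi$ decreases along it.

*Layers.* Choose $\alpha\in[0,1)$ uniformly, and put $a_t=2^{t+\alpha}$ for $t\in\mathbb Z$. Layer $t$ consists of the vertices with $a_t\le\pi(v)<2a_t$. We process the layers with independent randomness, as follows. Within layer $t$ we write $a=a_t$ and call an edge *short* if its length is at most $2a$.

> **ClusterLayer**
>
> *Input:* layer $t$, with all its vertices unfinished.
> *Output:* a partition of the layer into clusters, with parent edges.
>
> Repeat the following round while the set $U$ of unfinished vertices is nonempty.
>
> 1. Partition $U$ as in Definition 7.1, with $\delta=a/4$.
> 2. Call a cluster *anchored* if it meets $R$, or if a short edge joins it to a lower layer or to a vertex of this layer finished in an earlier round.
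> 3. Form the graph of clusters and short edges. Finish every cluster within $32\beta$ hops of an anchored cluster, and discard the other clusters.
> 4. Give each newly finished cluster that misses $R$ a parent edge. An anchored cluster uses a short edge that anchors it. Any other cluster uses a short edge to a cluster one hop closer to the anchored ones.

The *base* of a finished cluster is one of its vertices in $R$, if it has any, and otherwise its endpoint of the parent edge. In each finished cluster with more than one vertex, take the tree of Lemma 7.3 with $o$ equal to the base. Let $F$ consist of these trees and the parent edges. Let $E_c$ be the set of all edges between different finished clusters.

A parent edge leads to a lower layer, an earlier round, or a smaller hop distance. So $F$ is a forest rooted at vertices of $R$, which proves property 1.

A cluster containing $v$ lies within distance $a/4<\pi(v)/3\le\rho(v)$ of $v$. It therefore spans at most $s$ edges, and Lemma 7.3 gives property 2.

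*Number of rounds.* Condition on $\alpha$ and on the earlier rounds, and let $v$ be unfinished. Consider the maximal initial segment of $P(v)$ inside $U$. Its last vertex lies in an anchored cluster: either it is in $R$, or the next vertex of $P(v)$ is finished or lies in a lower layer.

All edges of $P(v)$ are short, and the segment has length less than $2a$. The expected number of its edges cut in step 1 is thus at most $8\beta$. By Markov's inequality, $v$ finishes in this round with probability at least $3/4$.

Let $i(v)$ be the round in which $v$ finishes. After any history, the expected number of further rounds that $v$ needs is at most $4/3$. In particular, the procedure terminates almost surely.

*Depths.* Each cluster tree has depth at most $a$, and each parent edge has length at most $2a$. The path in $F$ from $v$ toward its root visits at most $32\beta+1$ clusters from each round of its layer. Put $B=99\beta\ge3(32\beta+1)$. The path reaches a root or a lower layer within length $Ba\,i(v)$.

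Let $M_t$ be the maximum of $\mathbb E[D(v)\mid\alpha]$ over vertices in layers at most $t$, or $0$ if there are none. Given $\alpha$, the vertex at which a path leaves layer $t$ depends only on the choices in that layer. The depth of a fixed vertex in a lower layer is independent of those choices. Hence $M_t\le\frac43Ba_t+M_{t-1}$, and so
$$M_t\le\tfrac83Ba_t. \tag{5}$$
For $v$ in layer $t$, the same argument gives
$$\mathbb E\big[D(v)\mid\alpha,\text{ the choices in layer }t\big]\le Ba\,i(v)+\tfrac43Ba\le3Ba\,i(v). \tag{6}$$

*Edges between clusters.* Fix an edge $e=uv$. We bound the expectation of $\mathbf 1[e\in E_c]\,(D(u)+D(v))$ by splitting it into two parts.

First consider the event that $u$ and $v$ lie in different layers. Let $p=\min(\pi(u),\pi(v))$. The event depends only on $\alpha$ and has probability at most $\min\{1,\ell_e/(p\ln2)\}$. We also have $\pi(u)+\pi(v)\le2p+\ell_e$. By (5), this part contributes at most
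$$\tfrac83B\Big(\frac{2}{\ln 2}+1\Big)\ell_e\le11B\ell_e .$$

Now fix an $\alpha$ for which $u$ and $v$ lie in the same layer. Let $\mathcal A_i$ be the event that both are unfinished at the start of round $i$ and that the partition in round $i$ separates them. If $e\in E_c$, then $\mathcal A_i$ occurs for $i=\min(i(u),i(v))$. The bound on the number of rounds gives
$$\Pr[\mathcal A_i]\le4^{1-i}\cdot\frac{4\beta\ell_e}{a},\qquad \mathbb E[\,i(u)+i(v)\mid \mathcal A_i\,]\le2\big(i+\tfrac43\big).$$
By (6), this part contributes at most
$$24\beta B\ell_e\sum_{i\ge1}4^{1-i}\big(i+\tfrac43\big)=24\beta B\ell_e\cdot\tfrac{32}{9}\le86\beta B\ell_e .$$

The two parts sum to at most $97\beta B\ell_e\le10^4\beta^2\ell_e$. Multiplying by $w_e$ and summing over the edges proves property 3 in expectation. Hence some outcome satisfies all three properties. ∎

### 7.3 Adding the extra edges

It remains to support $E_c$. We use the following form of the sparsification theorem of [BSS12], due to Cohen, Nelson and Woodruff.

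**Theorem 7.5** ([CNW16])**.** *Let $v_e$ be finitely many vectors with $\sum_ev_ev_e^T\preceq I$ and $\sum_e\|v_e\|^2\le\sigma$, where $\sigma\ge1$. There are numbers $c_e\ge0$, of which $O(\sigma)$ are nonzero, such that*
$$\Big\|\sum_e(c_e-1)v_ev_e^T\Big\|\le\tfrac14 .$$
*They can be computed in polynomial time.*

**Lemma 7.6.** *In the setting of Lemma 7.4, there is a set $S\subseteq E_c$ of $O(m/s)$ edges such that $L_{E_c}\preceq6\beta^2s\,L_{F\cup S}$. The implied constant is absolute.*

**Proof.** Put $\kappa=\beta^2s$ and $A=\kappa L_F+L_{E_c}$. The edges of $F\cup E_c$ connect $V$, so $A$ defines an inner product on $\mathbb R^V$ modulo the constants. We first bound $\tau=\operatorname{tr}(A^+L_{E_c})$.

Let $Z$ be the space of vectors that vanish at the roots of $F$. Take an $A$-orthonormal basis $(x_i)$ of $Z$, and extend it to an orthonormal basis of the whole quotient space. Fewer than $m/s$ vectors are added. Each contributes at most $1$ to $\tau$, because $L_{E_c}\preceq A$.

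For $x\in Z$ and $e=uv$, Cauchy–Schwarz along the two paths to the roots gives
$$(\Delta_ex)^2\le\big(D(u)+D(v)\big)\,x^TL_Fx\le\frac{D(u)+D(v)}{\kappa}\,x^TAx .$$
The sum $\sum_i(\Delta_ex_i)^2$ is the squared norm of the functional $\Delta_e$ on $Z$, so it is at most $(D(u)+D(v))/\kappa$. Property 3 now yields
$$\tau\le(1+10^4)\,m/s .$$

For $e\in E_c$, let $b_e$ be its signed incidence vector, and let $\mathbf 1_e$ be the corresponding unit vector of $\mathbb R^{E_c}$. Define
$$v_e=\tfrac1{\sqrt2}\Big(\sqrt{w_e}\,(A^+)^{1/2}b_e,\ \ \kappa^{-1/2}\mathbf 1_e\Big).$$
The second block will keep the multipliers bounded. We have
$$\Big\|\sum_ev_ev_e^T\Big\|\le\frac{1+1/\kappa}{2}\le1,\qquad\sum_e\|v_e\|^2\le\frac{\tau+m/\kappa}{2}\le10^4\,\frac ms .$$
Apply Theorem 7.5, and let $S$ be the support of $c$. Then $|S|=O(m/s)$.

The first diagonal block of the error bound gives $\sum_ec_ew_eb_eb_e^T\succeq L_{E_c}-A/2$. Therefore
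$$\kappa L_F+\sum_ec_ew_eb_eb_e^T\succeq A/2\succeq L_{E_c}/2 .$$
The diagonal entries of the second block give $|c_e-1|/(2\kappa)\le1/4$, so $c_e\le2\kappa$. We conclude that
$$L_{E_c}\preceq2\kappa L_F+4\kappa L_S\preceq6\kappa L_{F\cup S}. \qquad ∎$$

**Proof of Theorem 4.2.** Let $C_1\ge1$ be a constant for which $|S|\le C_1m/s$ in Lemma 7.6, and set $s=\lceil C_1k\rceil$.

If $s\ge m$, Lemma 7.3 gives a spanning tree with condition number at most $12m\le12s$.

Otherwise take $H=F\cup S$, which has at most $n-1+m/k$ edges. Lemmas 7.4 and 7.6 give
$$L_G=L_{E\setminus E_c}+L_{E_c}\preceq18\beta^2s\,L_H .$$

In both cases the condition number is $O(\beta^2k)$, and Theorem 7.2 gives $\beta=O(h)$. ∎

## 8 Lower bounds

Both bounds in this section allow reweighting. The first shows that the leading constant in Theorem 4.1 cannot be lowered.

**Proposition 8.1.** *Let $q\ge3$ be an integer. Let $G$ consist of any positive number of unit-weight cycles of length $q$, glued at one vertex. For every $k>q$, every reweighted subgraph with at most $n-1+m/k$ edges has condition number at least $q$.*

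**Proof.** Here $n-1+m/q=m$, so the subgraph omits an edge of some cycle. Consider vectors that vanish at the common vertex and on all other cycles. Parametrize them by their differences $u\in\mathbb R^{q-1}$ along the remaining edges of this cycle.

The form of $G$ is $\|u\|^2+(\sum_iu_i)^2$, which has eigenvalues $1$ and $q$. The form of the subgraph is diagonal. Averaging the inequalities $L_H\preceq L_G\preceq\kappa L_H$ over all permutations of the coordinates replaces the diagonal form by a multiple of the identity. Hence $\kappa\ge q$. ∎

The second bound shows that some restriction on the graphs is necessary.

**Proposition 8.2.** *For every integer $j\ge1$, there are arbitrarily large connected unweighted $6$-regular graphs in which every reweighted subgraph with at most $n-1+j$ edges has condition number at least $n/112$.*

**Proof.** Take the $6$-regular Ramanujan graphs of [LPS88]. Their second smallest Laplacian eigenvalue exceeds $1$, and their girth $\gamma$ tends to infinity. Suppose that $L_H\preceq L_G\preceq\kappa L_H$. Then $H$ is connected. Testing indicator vectors of single vertices shows that its weights are at most $6$.

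If $H$ has cycles, repeatedly delete its leaves to obtain its *core*. The deleted vertices form trees hanging from core vertices. The core splits into at most $3j$ paths, possibly closed, whose inner vertices have degree $2$ in the core. Every cycle of $H$ is a union of these paths, so it contains a *long* one, with at least $\gamma/(3j)$ edges.

Each long path contains $24j$ edge-disjoint segments with $\lambda=\lfloor\gamma/(72j^2)\rfloor$ edges each. Take $\gamma$ so large that $\lambda\ge18j$. On each long path, choose a segment whose inner vertices, together with their hanging trees, number at most $n/(24j)$. Delete all these vertices. What remains is a forest on at least $7n/8$ vertices. If $H$ is a tree, delete nothing.

Join the components of this forest by auxiliary edges into a tree of maximum degree at most $6$. For $n\ge8$, some edge of that tree has at least $(7n/8-1)/6\ge n/8$ vertices on each side. Let $x$ be $1$ on one side and $0$ on the other. Extend $x$ linearly along the deleted segments, and keep it constant on their hanging trees. Then
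$$x^TL_Hx\le6+3j\cdot6/\lambda\le7 .$$
On the other hand, with $\bar x$ denoting the mean of $x$,
$$x^TL_Gx\ge\sum_v(x_v-\bar x)^2\ge n/16 .$$
Thus $\kappa\ge n/112$. ∎

For these graphs, $k=m/j=3n/j$ forces condition number at least $jk/336$. Since $j$ is arbitrary, no bound $Ck$ holds for all graphs. Together with Theorem 4.2, this proves Corollary 4.3.

## 9 Comments / Extensions

We do not know the optimal dependence on $h$ in Theorem 4.2. Our proof loses one factor of $\beta$ in the probability of cutting an edge, and another in the number of clusters between that edge and a root. Any improvement in Theorem 7.2 would carry over directly.

The algorithms in the Appendix are far from nearly-linear time, and their running time depends polynomially on the ratio of the weights. It would be interesting to remove either limitation. For planar graphs, it would suffice to find quickly a flow that approximately satisfies (2), since a global minimum is not needed.

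## Appendix: Computing the sparsifiers

Let $W$ be the ratio of the largest weight to the smallest.

**Theorem A.1.**

1. *Given the embedding and rational weights, $k$ and $\epsilon>0$, a subgraph as in Theorem 4.1 with condition number at most $(1+\epsilon)k$ can be found deterministically, in time polynomial in the input length, $W$ and $1/\epsilon$.*
2. *A subgraph as in Theorem 4.2, with a larger absolute constant $C$, can be found by a randomized algorithm using an expected number of real arithmetic operations polynomial in $m$ and $W$.*

**Proof.** We replace exact minimization by descent. Fix $0<\epsilon\le1/4$, and let $\Psi_0$ be the cost of Section 5 with parameter $\theta_0=(1-\epsilon)\theta$. Idle and active edges are still defined using $\theta$. Start from any flow $y$ with the prescribed divergence, and repeat the following step while it is possible.

> **Descend**
>
> 1. Find a circulation $z$ with $\mathcal I(z)<(1-2\epsilon)\theta\,\mathcal E(z)$.
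> 2. Scale it so that $\max_e|z_e|=\epsilon\theta/2$.
> 3. Replace $y$ by whichever of $y+z$ and $y-z$ has smaller $\Psi_0$.

During this step, active edges stay at distance at least $\theta_0/2$ from the integers. So (3) applies to $\Psi_0$, with $\theta_0$ in place of $\theta$. It shows that the cost falls by at least
$$\tfrac\epsilon2\,\mathcal E(z)\ge\epsilon^3\theta^2r_{\min}/8 .$$
Since $0\le\Psi_0\le mr_{\max}/8$, there are at most $mW/(\epsilon^3\theta^2)$ steps.

Finding $z$ amounts to testing whether a rational quadratic form on the space of circulations is positive semidefinite. Symmetric Gaussian elimination performs the test and produces a witness of polynomial bit length. The form depends on $y$ only through the set of idle edges, so all bit lengths remain polynomial.

*Part 1.* We may assume $1<k\le m+1$. Lemma 5.2 holds throughout the descent. At the end, (2) holds with $(1-2\epsilon)\theta$ in place of $\theta$. The proof of Theorem 4.1 then gives the same edge count and condition number at most $k/(1-2\epsilon)$. Rescaling $\epsilon$ proves the claim.

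*Part 2.* We first make Lemma 7.3 constructive, taking $\epsilon=1/4$. Statement (4) holds throughout the descent. Whenever Descend is impossible, the active edges therefore form a spanning tree $T$ with $L_X\preceq24mL_T$.

Suppose that some $v$ then has $d_T(v,o)>3d_X(v,o)$. Take the circulation $z$ from the depth argument of Lemma 7.3. The derivative of $\Psi_0$ along $z$ is at least $d_T(v,o)/12$, and $\mathcal E(z)\le3d_T(v,o)$. The second derivative of each edge cost is at most $r_e/\theta_0$. Replacing $y$ by $y-(\theta_0/36)z$ therefore lowers $\Psi_0$ by at least $\theta_0r_{\min}/864$. We make this move and resume the descent.

After polynomially many steps of either kind, we obtain Lemma 7.3 with constants $24$ and $3$ in place of $12$ and $2$. Cluster trees still have depth at most $a$, so Lemma 7.4 holds with $24s$ in property 2.

There are at most $n$ nonempty layers, and each takes $O(\log n)$ rounds in expectation. By Markov's inequality, property 3 holds with twice its stated bound with probability at least $1/2$. We check it and repeat the construction if necessary. The remaining steps are the polynomial-time algorithms of Theorems 7.2 and 7.5. ∎
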